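\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage}
\usepackage[noend,noline,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon
\SetArgSty{textnormal}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\target}{v^{*}}
\newcommand{\PhiS}{\Phi^{*}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{\bf A Short Proof for Efficient Noisy Binary Search in Graphs\\ via Repeated Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider searching for a hidden \emph{target} vertex in a graph of order $n$.
A queried vertex either declares itself the target or names a neighbor that is closer to it, and each reply may be wrong with probability $p=\frac12-\eps$.
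Dereniowski, \L{}ukasiewicz and Uzna\'nski showed that $\bigo(\eps^{-2}\log n)$ queries suffice even when only $\bigo(\eps^{-1}n\log n)$ operations are allowed per query.
For graphs of diameter $D$ and maximum degree $\Delta$, they also gave an average bound of $\bigo(n+\eps^{-2}D\Delta\log n)$ operations per query.

We give a short, self-contained proof of both theorems.
Our strategy queries the median of a fresh random sample $\lceil 4/\eps\rceil$ times, and then multiplies the weight of each vertex by one plus the number of replies consistent with it.
Every such round shrinks the expected odds against the target by a factor of $1-\eps/2$.
The proof needs no amortization over heavy vertices, no adversarial error model, no maintenance of the sample, and no warm start of the local search.
\end{abstract}

\section{Introduction}\label{sec:intro}

Searching with unreliable answers goes back to the games of R\'enyi~\cite{Renyi61} and Ulam~\cite{Ulam76}.
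Onak and Parys~\cite{OP06} carried binary search over from paths to trees, and Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS16} to all graphs.
We study the noisy version of the latter problem.

\begin{description}
\item[Problem formulation.]
A connected, undirected and unweighted graph $G=(V,E)$ with $n\ge2$ vertices contains an unknown \emph{target} $\target$.
The reply to a query $q\in V$ is $q$ itself or a neighbor of $q$.
The reply $q$ is \emph{correct} if $q=\target$, and a neighbor is correct if it is closer to $\target$ than $q$ is.
Each query is \emph{clean} with a known probability $1-p=\frac12+\eps$, independently of the past.
A clean query gets a correct reply, and any other query gets an arbitrary one.
Subject to this, an adaptive adversary chooses the replies.
The task is to identify $\target$.
\end{description}

It is known that $\bigo(\eps^{-2}\log n)$ queries suffice~\cite{EKS16,DTUW19}.
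Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU20} showed how to compute each of them in $\bigo(\eps^{-1}n\log n)$ operations, in place of the direct $\bigo(n^2)$.
As in their work, we charge unit cost for a call to an oracle for the distance $d(u,v)$, for an arithmetic operation, and for drawing a uniform number from $[0,1]$.

\begin{description}
\item[Research question.]
Can these query and time bounds be proved by looking at just one round of a strategy?
\end{description}

\subsection{Motivation}\label{sec:motivation}

The proof in~\cite{DLU20} has three parts that tie different steps of the search together.
First, it tracks the total weight in a multiplicative weight update, and this weight need not drop enough when a single \emph{heavy} vertex holds most of it.
The execution is therefore cut into segments, the replies in a segment are reordered and paired, and virtual queries are appended at the end.
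This is done in an adversarial error model, to which the noisy model is then reduced.
Second, the queries are computed from a random sample that is too costly to process anew in each step.
Consecutive samples are therefore coupled, and the number of replaced elements is bounded.
Third, the local search used for small $D$ and $\Delta$ resumes from the previous query, and its cost is bounded by a sum that telescopes over the whole execution.
We show that all three parts can be dropped.

\subsection{Our Results and Techniques}\label{sec:results}

We keep the notation of~\cite{DLU20}.
Let $N(q)$ be the set of neighbors of $q$.
The vertices \emph{consistent} with a reply $v$ to a query $q$ form the set $N(q,v)$, where
\[
N(q,q)=\{q\},\qquad N(q,v)=\{u\in V: d(v,u)=d(q,u)-1\}\quad\text{for }v\in N(q).
\]
So $v$ is correct exactly when $\target\in N(q,v)$.
For positive vertex weights $\omega(u)$, write $\omega(X)=\sum_{u\in X}\omega(u)$ and $\omega=\omega(V)$.

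\begin{definition}
The \emph{excess} $\xi(q)$ of a vertex $q$ is the least $\xi\ge0$ such that $\omega(N(q,v))\le(\frac12+\xi)\,\omega$ for all $v\in N(q)$.
\end{definition}

In the terms of~\cite{DLU20}, $q$ is \emph{$\delta$-close to a median} when $\xi(q)\le\delta$.
To find such a vertex, draw a multiset $S$ of $s=\lceil 8\delta^{-2}\ln n\rceil$ independent vertices with probabilities proportional to the weights, and put $\PhiS(v)=\sum_{u\in S}d(v,u)$.
Call $q$ a \emph{local median of $S$} if
\[
\PhiS(q)\le\PhiS(v)+\delta s\qquad\text{for all }v\in N(q).
\]
The following is the median approximation theorem~\cite[Theorem~1.4]{DLU20}, together with a bound on the expectation.

\begin{restatable}{theorem}{thmMedian}\label{thm:median}
Let $\delta>0$, and let $q$ be a local median of $S$, chosen in any way after $S$ is drawn.
Then $\Pr[\xi(q)>\delta]\le n^{-3}$ and $\E[\xi(q)]\le2\delta$.
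\end{restatable}

Our proof of the search bounds rests on two ideas.
The first is to \emph{reuse the query instead of the sample}.
Asking the same query about $1/\eps$ times divides the cost of finding it by the same factor, and this is the saving that~\cite{DLU20} gets from coupling the samples and resuming the local search.
A weight update that is \emph{linear} in the replies lets us analyze all the repetitions with the weights from the start of the round.

The second is to \emph{leave the target out of the total weight}.
A correct reply and an arbitrary reply then keep, on average, at most about half of the remaining weight (Lemma~\ref{lem:two}).
This holds whether or not some vertex is heavy.

\begin{restatable}{theorem}{thmA}\label{thm:A}
For all $0<\eps\le\frac12$ and $0<\gamma<1$, there is a strategy that finds the target with probability at least $1-\gamma$, asks $\bigo(\eps^{-2}\log(n/\gamma))$ queries, and performs $\bigo(\eps^{-1}n\log n)$ operations per query in the worst case.
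\end{restatable}

\begin{restatable}{theorem}{thmB}\label{thm:B}
In graphs of diameter $D$ and maximum degree $\Delta$, the success probability and the query bound of Theorem~\ref{thm:A} can be achieved with $\bigo(n+\eps^{-2}D\Delta\log n)$ operations per query in the worst case.
\end{restatable}

Taking $\gamma=n^{-c}$ for any constant $c>0$ gives the two main results of~\cite{DLU20}, namely Theorems~1.6 and~1.7 there.
The only outside facts we use are the inequalities of Markov and Hoeffding.

\subsection{Related Work}\label{sec:related}

Querying weighted medians under multiplicative updates is due to Emamjomeh-Zadeh et al.~\cite{EKS16}, who set heavy vertices aside for later phases.
Dereniowski, Tiegel, Uzna\'nski and Wolleb-Graf~\cite{DTUW19} replaced the phases by the amortization that~\cite{DLU20} adapts.
The simplest earlier analysis of the query complexity that we know is by Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU25}.
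It leaves the currently heaviest vertex out of the total weight, and it attains the optimal leading constant, which neither~\cite{DLU20} nor the present paper does.
However, it still splits the execution into intervals with and without a heavy vertex.
It also queries an exact median in each step, so it does not give the time bounds above.
For linear orders, the same paper repeats queries in epochs, in order to limit the number of candidates passed to a second phase.

Our potential, the odds against the target, comes from Burnashev and Zigangirov~\cite{BZ74}.
Nowak~\cite{Nowak11} applied it, followed by Markov's inequality as here, to generalized binary search with two-valued answers.
For graphs, Emamjomeh-Zadeh and Kempe~\cite[proof of Theorem~2.4]{EK17} observed that a query to a heavy vertex other than the target reduces the total weight in expectation.
This is a precursor of Lemma~\ref{lem:two}, although their strategy still marks candidates and runs in several phases.

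Sampling for approximate medians in metric spaces appears in the work of Indyk~\cite{Indyk99}.
Searching with vertices that only approximately bisect the weight was studied in~\cite{DMS19,EK17}, and~\cite{EK17} finds such vertices by a local search on random samples.
The function $\PhiS$, the sample size and the stopping rule of the local search are all from~\cite{DLU20}, and our proof of Theorem~\ref{thm:median} condenses the one given there.
The contribution of this paper is the strategy of Section~\ref{sec:generic} and its analysis.

\subsection{Outline}

Section~\ref{sec:generic} analyzes a strategy that may query any vertex of small expected excess.
Section~\ref{sec:sampling} proves Theorem~\ref{thm:median}, which supplies such vertices.
Section~\ref{sec:main} counts the operations.

\section{The Generic Strategy}\label{sec:generic}

Set $k=\lceil4/\eps\rceil$ and $T=\lceil(2/\eps)\ln(n/\gamma)\rceil$.
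Algorithm~\textsc{\ref{alg:search}} asks $kT=\bigo(\eps^{-2}\log(n/\gamma))$ queries.

\begin{center}
\begin{minipage}{.9\linewidth}
\begin{algorithm}[H]
\SetAlgoRefName{Batch-Search}
\caption{Repeat each query $k$ times.}\label{alg:search}
$\omega(u)\gets1$ for all $u\in V$\;
\For{$T$ rounds}{
  Pick a random vertex $q$ such that $\E[\xi(q)\mid\text{earlier rounds}]\le\eps/12$\label{ln:pick}\;
  Query $q$ exactly $k$ times, and let $v_1,\dots,v_k$ be the replies\;
  $\omega(u)\gets\omega(u)\cdot\bigl(1+|\{i: u\in N(q,v_i)\}|\bigr)$ for all $u\in V$\;
}
\Return a vertex of maximum weight
\end{algorithm}
\end{minipage}
\end{center}

Given the weights at the start of a round and its query $q$, define
\[
R=\omega-\omega(\target),\qquad
Z=\frac{R}{\omega(\target)},\qquad
\rho(v)=\frac{\omega(N(q,v)\setminus\{\target\})}{R}\in[0,1].
\]
Thus $Z$ is the odds against the target, and $\rho(v)$ is the fraction of the non-target weight that is consistent with the reply $v$.

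\begin{lemma}\label{lem:two}
If $v$ is a correct reply to $q$ and $v'$ is any reply to $q$, then $\rho(v)+\rho(v')\le1+6\xi(q)$.
\end{lemma}
\begin{proof}
If $v=q$, then $q=\target$ and $\rho(v)=0$.
If $v\ne q=v'$, then $N(q,v)$ and $N(q,v')$ are disjoint.
In both cases the sum is at most $1$.

Now let $v,v'\in N(q)$.
We may assume $\xi=\xi(q)\le\frac16$, as the sum never exceeds $2$.
Both $N(q,v)$ and $N(q,v')$ weigh at most $(\frac12+\xi)\omega$, and the former contains $\target$.
Hence $\omega(\target)\le\frac23\omega$, that is, $\omega\le3R$, and
\[
\bigl(\rho(v)+\rho(v')\bigr)R\le(1+2\xi)\omega-\omega(\target)=R+2\xi\omega\le(1+6\xi)R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:success}
Algorithm~\textsc{\ref{alg:search}} returns $\target$ with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
Consider one round, and condition on everything up to and including the choice of $q$.
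Let $\alpha$ be the maximum of $\rho$ over the correct replies, and let $\beta$ be its maximum over all replies.
Then $\alpha\le\beta$, and $\alpha+\beta\le1+6\xi(q)$ by Lemma~\ref{lem:two}.

Let $a$ be the number of clean queries in the round.
The update multiplies $\omega(\target)$ by at least $a+1$, and it multiplies $R$ by $1+\sum_i\rho(v_i)\le1+a\alpha+(k-a)\beta$.
So, whatever the adversary does, the new odds $Z'$ satisfy
\[
\frac{Z'}{Z}\le\frac{1+a\alpha+(k-a)\beta}{a+1}\le\alpha-\beta+\frac{1+(k+1)\beta}{a+1}.
\]
The variable $a$ is binomial, and the identity $\frac1{j+1}\binom kj=\frac1{k+1}\binom{k+1}{j+1}$ gives the standard bound
\[
\E\Bigl[\frac1{a+1}\Bigr]=\sum_{j=0}^k\frac1{j+1}\binom kj(1-p)^jp^{k-j}
=\frac{1-p^{k+1}}{(k+1)(1-p)}\le\frac1{(k+1)(1-p)}.
\]
Moreover, $(1-p)\alpha+p\beta\le\frac12(\alpha+\beta)$, because $\alpha\le\beta$ and $p<\frac12$.
Since $2(1-p)=1+2\eps$, we get
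\[
\E\Bigl[\frac{Z'}{Z}\Bigr]
\le\alpha-\beta+\frac{\beta+\frac1{k+1}}{1-p}
=\frac{(1-p)\alpha+p\beta+\frac1{k+1}}{1-p}
\le\frac{1+6\xi(q)+\frac2{k+1}}{1+2\eps}.
\]
Now average over $q$.
As $6\,\E[\xi(q)]\le\eps/2$ and $\frac2{k+1}\le\eps/2$,
\[
\E[Z'\mid\text{earlier rounds}]\le\frac{1+\eps}{1+2\eps}\,Z\le\Bigl(1-\frac\eps2\Bigr)Z.
\]
The initial odds are $n-1$, so the final odds have expectation at most $ne^{-\eps T/2}\le\gamma$.
If the output is wrong, then the final odds are at least $1$.
By Markov's inequality, this has probability at most $\gamma$.
\end{proof}

\section{Sampling Guarantees}\label{sec:sampling}

We use Hoeffding's inequality~\cite{Hoeffding63} in the following form: for $t>0$, a sum of $s$ independent variables with values in $[-1,1]$ falls $ts$ or more below its mean with probability at most $e^{-st^2/2}$.

\thmMedian*
\begin{proof}
Let $y\ge1$.
Before $S$ is drawn, fix a vertex $x$ with $\xi(x)>y\delta$ and a neighbor $v$ with $\omega(N(x,v))>(\frac12+y\delta)\omega$.
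For a sampled vertex $u$, the difference $d(x,u)-d(v,u)$ lies in $[-1,1]$ and equals $1$ when $u\in N(x,v)$, so its mean exceeds $2y\delta$.
The sum of these differences over $S$ is $\PhiS(x)-\PhiS(v)$.
If $x$ is a local median, this sum is at most $\delta s$, and so it is at least $y\delta s$ below its mean.
This has probability at most $e^{-sy^2\delta^2/2}\le n^{-4y}$.
A union bound over $x$ gives
\[
\Pr[\xi(q)>y\delta]\le n^{1-4y}\le n^{-3y}.
\]
The case $y=1$ is the first claim.
For the second, integrate the tail and use $n\ge2$ to obtain
$\E[\xi(q)]\le\delta+\delta\int_1^\infty8^{-y}\,dy\le2\delta$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:main}

Set $\delta=\eps/24$, so that $s=\bigo(\eps^{-2}\log n)$.
In line~\ref{ln:pick} of Algorithm~\textsc{\ref{alg:search}}, draw a fresh sample $S$ from the current weights and let $q$ be a local median of $S$.
Theorem~\ref{thm:median} shows that this choice is valid, and Lemma~\ref{lem:success} gives the success probability.
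In one round, sampling takes $\bigo(n+s\log n)$ operations by binary search in the prefix sums of the weights.
Updating the weights takes $\bigo(n)$ operations per reply.
It remains to find a local median.

\thmA*
\begin{proof}
Evaluate $\PhiS$ at every vertex and take a minimizer.
Together with the sampling, this takes $\bigo(ns)$ operations per round, or $\bigo(ns/k)=\bigo(\eps^{-1}n\log n)$ per query on average.
To make the bound hold for every query, cut this computation into $k$ pieces of $\bigo(ns/k)$ operations, and follow each piece by an arbitrary query whose reply is ignored.
This at most doubles the number of queries.
\end{proof}

\thmB*
\begin{proof}
Start at any vertex, and move to a neighbor for as long as this decreases $\PhiS$ by more than $\delta s$.
The walk ends at a local median.
Since $0\le\PhiS\le sD$, it makes at most $D/\delta\le6kD$ moves, and each visited vertex costs $\bigo(\Delta s)$ operations.
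Also $n\le(1+\Delta)^D\le2^{D\Delta}$, so the sampling costs $\bigo(n+D\Delta s)$.
A round thus takes $\bigo(k(n+D\Delta s))$ operations, which is $\bigo(n+\eps^{-2}D\Delta\log n)$ per query.
The work is spread evenly as in the previous proof.
\end{proof}

\section{Open Problems}\label{sec:open}

Our strategy computes a new query only $\bigo(\eps^{-1}\log n)$ times when $\gamma=n^{-c}$.
Can a strategy with so few rounds also attain the optimal leading constant of~\cite{DLU25}?
Can the cost be lowered to $\bigo(n)$ operations per query in all graphs, with the same order of query complexity?

\end{document}
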